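# Optimal Rates for Stochastic Multi-Level Compositional Minimax Optimization under Łojasiewicz Conditions

Claude

*Autonomous unpublished manuscript*

## Abstract

Smoothing and variance reduction are the standard tools for stochastic multi-level compositional minimax problems under the Polyak–Łojasiewicz (PL) condition. We determine the optimal accuracy exponents on the whole Łojasiewicz scale $\theta\in[1/2,1]$, which runs from the PL condition to gradient dominance. When only the dual variable satisfies the condition, the sample complexity of finding an $\epsilon$-stationary point under mean-square smoothness is $\tilde\Theta(\epsilon^{-\max\{4\theta+1,\,8\theta-2\}})$. This improves the $\epsilon^{-6\theta}$ rate of recursive variance reduction for every $1/2<\theta<1$ and exhibits a phase transition at $\theta=3/4$. When both variables satisfy the condition, their exponents multiply. With exact gradients, for example, a duality gap of $\epsilon$ costs $\tilde\Theta(\epsilon^{1-4\theta_x\theta_y})$ calls. For both problems and three oracles, we prove lower bounds against all randomized algorithms and match them with one smoothed algorithm and its stage-wise version.

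## 1 Introduction

We consider the unconstrained problem

$$\min_x\max_y\ f(x,y):=\varphi(G(x),y),\qquad G=g^{(K)}\circ\cdots\circ g^{(1)},\tag{1}$$

where $g^{(k)}=\mathbb E[g^{(k)}(\cdot;\xi^{(k)})]$ and $\varphi=\mathbb E[\varphi(\cdot,\cdot;\zeta)]$. Plug-in gradients of (1) are biased in both variables.

Zhang and Gao [1] showed that smoothing tolerates this bias when it is combined with recursive variance reduction. They obtained the rate $O(\epsilon^{-3})$ when $f$ is PL in $y$, and $O(\epsilon^{-1})$ when it is PL in both variables.

The PL condition is the case $\theta=1/2$ of the inequality "gradient $\gtrsim$ (suboptimality)$^\theta$". Degenerate maxima give larger exponents, and $\theta=1$ is the type of gradient dominance found in policy optimization for zero-sum games [7]. For $\theta>1/2$, the cost of tracking the dual variable enters the exponent of $\epsilon$. This raises the question: **what are the optimal exponents, and does smoothing with recursive variance reduction attain them?**

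Table 1: Exponents $e$ in the complexity $\epsilon^{-e}$. Here $\vartheta=\theta_x\theta_y$ and $\bar\theta=\max\{\theta_x,\theta_y\}$. The last two rows are optimal up to logarithmic factors.

| Problem | Exact (E) | Bounded variance (V) | Mean-square smooth (M) |
|---|---|---|---|
| One-sided, earlier upper bounds | $4\theta$ [4, 5] | | $6\theta$ [6]; $3$ at $\theta=\frac12$ [1] |
| One-sided (Cor. 4.2, Thm. 6.1) | $4\theta$ | $8\theta$ | $\max\{4\theta+1,\ 8\theta-2\}$ |
| Two-sided (Thms. 5.1, 6.1) | $4\vartheta-1$ | $8\vartheta-1$ | $\max\{4\vartheta,\ 8\vartheta-1-2\bar\theta\}$ |

Our contributions are as follows.

- We give a smoothed algorithm that restarts the dual variable from *old* iterates on a dyadic schedule. At $\theta=3/4$ it lowers the variance-reduced exponent from $4.5$ to $4$. None of its exponents depends on $K$.
- Its stage-wise version solves the two-sided problem. Under two-sided gradient dominance, the three exponents are $3$, $7$ and $5$.
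- We prove matching lower bounds in all six cases. The one-sided bounds hold even when the goal is only to make both partial gradients smaller than $\epsilon$.

## 2 Related Work

### 2.1 Smoothing and Variance Reduction

Smoothed gradient descent ascent is due to [2] and was analyzed under the PL condition in [3]. Under a one-sided Łojasiewicz condition, [4, 5] obtained the deterministic exponent $4\theta$, and [6] obtained the variance-reduced exponent $6\theta$. Those three papers also allow constraints. Two-sided conditions were studied in [7, 8, 9].

Our level-by-level estimator follows [10], which builds on SPIDER [11]. Nested and tree-shaped reference points appear in [12, 13]. The new step is to make the *iterates* follow the tree, which keeps its long edges short.

### 2.2 Lower Bounds

We use hidden chains with random rotations [14] and Bernoulli masking [15]. Dual chains were inserted into a primal chain in [16]. Hard PL functions appear in [17], and Pan and Li [18] switched them on by perspective scaling, which we borrow. Tight stochastic bounds under strong concavity are in [19, 20].

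These minimax constructions impose no Łojasiewicz condition on the primal landscape. To do so we use maps without approximate fixed points [21, 22]. Such maps also underlie the hardness of general min-max optimization [23].

## 3 Preliminaries

### 3.1 Notations

Let $\Phi(x)=\sup_yf(x,y)$ and $\Psi(y)=\inf_xf(x,y)$. The smoothed loss is
$$F(x,y;z)=f(x,y)+\|x-z\|^2 .$$

For $\mathbf h=(h^0,\dots,h^K,y)$, let $\mathcal G(\mathbf h;\hat\xi)$ be the chain-rule formula for $\nabla f$, computed with independent samples. In it, level $k$ is differentiated at $h^{k-1}$ and $\varphi$ at $(h^K,y)$. Thus $\mathbb E\mathcal G=\nabla f(x,y)$ when $h^0=x$ and $h^k=g^{(k)}(h^{k-1})$.

The notation $\tilde O$ hides logarithms and constants depending on $K,\mu,\sigma,L$ and the exponents.

### 3.2 Assumptions

Fix $\mu\in(0,1]$, $\sigma>0$, $L\ge2$ and $\theta_x,\theta_y\in[1/2,1]$. We write $\theta=\theta_y$.

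**Assumption 3.1.** The gradient $\nabla f$ is $1$-Lipschitz, $\Phi$ is finite, and
$$\|\nabla_yf(x,y)\|\ge\mu\min\{1,\Phi(x)-f(x,y)\}^{\theta_y}.$$

**Assumption 3.2.** The function $\Psi$ is finite, and
$$\|\nabla_xf(x,y)\|\ge\mu\min\{1,f(x,y)-\Psi(y)\}^{\theta_x}.$$

**Definition 3.3 (Oracles).**

- **(E)** A call returns $f$ and $\nabla f$ at one point.
- **(V)** A call returns the value and derivative of a fresh sample of one level at one point. Each $g^{(k)}(\cdot;\xi)$ and $\mathcal G(\cdot;\hat\xi)$ has variance at most $\sigma^2$ and an $L$-Lipschitz mean.
- **(M)** In addition, these random maps are $L$-Lipschitz in mean square, and a call may evaluate its sample at two points.

**Definition 3.4 (Problems).**

- In the *one-sided problem*, Assumption 3.1 holds, and $\Phi(0)-\inf\Phi$, $\Phi(0)-f(0,0)$ and $\|\nabla_xf(0,0)\|$ are at most $1$. The goal is $\|\nabla_xf\|\le\epsilon$ and $\|\nabla_yf\|\le\epsilon$.
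- In the *two-sided problem*, both assumptions hold and $\Phi(0)-\Psi(0)\le1$. The goal is $\Phi(x)-\Psi(y)\le\epsilon$.

An algorithm must succeed with probability at least $2/3$ on every instance, in every dimension.

### 3.3 Challenges

**From the algorithmic side**, the usual bound for a recursive estimator pays for the length of the trajectory. For $\theta>1/2$, the dual trajectory can be much longer than the primal one.

**From the lower-bound side**, a hard instance normally stalls the primal player until the dual player solves a subproblem. During the stall both gradients are small. This violates Assumption 3.2, and it already solves the one-sided problem. We need a gradient that stays large and reveals nothing.

## 4 Algorithm 1: Dyadic-Smoothed-GDA

### 4.1 Algorithmic Design

Given $\lambda\in(0,1]$, set $\delta=\frac{\mu}{12}(\lambda/10)^{2\theta}$ and $J=\lfloor\log_2(1/\lambda)\rfloor$.

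> **Solve$(z;x,y)$.** Repeat:
> 1. Compute $(v_x,v_y)$ within distance $\delta$ of $\nabla_{x,y}F(x,y;z)$.
> 2. If $\|v_x\|>2\delta$, set $x\leftarrow x-v_x/6$.
> 3. Otherwise, if $\|v_y\|>8\delta$, set $y\leftarrow y+v_y/6$.
> 4. Otherwise, return $(x,y)$.
>
> **Algorithm 1.** Set $z_0=x_{\rm in}$ and $(x_0,y_0)=\text{Solve}(z_0;x_{\rm in},y_{\rm in})$. For $t=1,2,\dots$:
> 1. If $\|x_{t-1}-z_{t-1}\|\le\lambda$, return $(x_{t-1},y_{t-1})$.
> 2. Set $z_t=x_{t-1}$. Let $j\le J$ be largest such that $2^j$ divides $t$.
> 3. Set $(x_t,y_t)=\text{Solve}(z_t;x_{t-2^j},y_{t-2^j})$.

Each query point stores estimates $\mathbf h$ and $v$, with $h^0=x$. Write $\hat{\mathbb E}$ for a mean estimated from fresh samples. A *refresh* sets
$$h^k=\hat{\mathbb E}\,g^{(k)}(h^{k-1};\xi),\qquad v=\hat{\mathbb E}\,\mathcal G(\mathbf h;\hat\xi).$$

Under (V), every point is refreshed. Under (M), a point normally updates the estimates $(\bar{\mathbf h},\bar v)$ of a parent:

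$$h^k=\bar h^k+\hat{\mathbb E}\big[g^{(k)}(h^{k-1};\xi)-g^{(k)}(\bar h^{k-1};\xi)\big],\qquad v=\bar v+\hat{\mathbb E}\big[\mathcal G(\mathbf h;\hat\xi)-\mathcal G(\bar{\mathbf h};\hat\xi)\big].\tag{2}$$

Number the points of one Solve as $0,1,2,\dots$. The parent of point $i\ge1$ is $i-2^j$, where $2^j$ is the largest power of two dividing $i$. Point $0$ keeps the estimates it had when it was returned. We refresh point $0$ when $2^J$ divides $t$, and we refresh any point farther than $1$ from its parent.

### 4.2 Theoretical Analysis

**Theorem 4.1.** *Let Assumption 3.1 hold and $\lambda^2\le\Delta\le1$. Suppose that the input satisfies $\Phi-\inf\Phi\le\Delta$, $\Phi-f\le1$ and $\|\nabla_xf\|\le2$. With probability $1-\beta$, Algorithm 1 returns a point with $\|\nabla_xf\|\le3\lambda$ and $\|\nabla_yf\|\le9\delta$. Up to a factor $\log(2/\beta)$, the number of calls is*

$$\text{(E)}\ \ \tilde O(\Delta\lambda^{-4\theta}),\qquad\text{(V)}\ \ \tilde O(\Delta\lambda^{-8\theta}),\qquad\text{(M)}\ \ \tilde O\big(\lambda^{-4\theta}(1+\Delta\lambda^{-1}+\Delta\lambda^{2-4\theta})\big).$$

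**Corollary 4.2.** *With $\Delta=1$ and $\lambda=\epsilon/3$, Algorithm 1 attains the one-sided exponents in Table 1.*

**Proof Sketch.** After the center $z$ travels a distance $r\le1$, an old dual solution is still $O(r^2)$-optimal. It can therefore be repaired along a path of length $\tilde O(r^{2-2\theta})$. At scale $r$ there are about $\Delta/(\lambda r)$ repairs, each costing $r^{4-4\theta}/\delta^2$ samples. The total is proportional to $r^{3-4\theta}$. The coarsest scale dominates when $\theta<3/4$, and the finest when $\theta>3/4$. Appendix A has the complete proof.

## 5 Algorithm 2: Stagewise Dyadic-Smoothed-GDA

### 5.1 Algorithmic Design

Algorithm 1 only needs approximate gradients, so either variable can be smoothed. Exchange the players, if necessary, so that $\theta_x\ge\theta_y$.

> **Algorithm 2.** Start from $(0,0)$. For $\Delta=1,\frac12,\frac14,\dots$, while $\Delta>\epsilon$, run Algorithm 1 from the current point with $\lambda=\frac\mu3(\Delta/4)^{\theta_x}$.

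### 5.2 Theoretical Analysis

**Theorem 5.1.** *Algorithm 2 attains the two-sided exponents in Table 1.*

*Proof.* Suppose a stage starts with duality gap at most $\Delta$. Smoothness gives $\|\nabla_xf\|^2\le2\Delta$, so Theorem 4.1 applies. At the output, the two assumptions give $f-\Psi\le\Delta/4$ and $\Phi-f\le\lambda^2/100\le\Delta/4$. Hence the gap halves.

Substitute $\lambda\asymp\Delta^{\theta_x}$ in Theorem 4.1, note that $\Delta/\lambda=O(1)$, and take a union bound over the $O(\log(1/\epsilon))$ stages. ∎

## 6 Lower Bounds

**Theorem 6.1.** *There is an absolute constant $\mu_0>0$ such that the following holds for $\mu\le\mu_0$ and all sufficiently small $\epsilon$. For either problem and each oracle, every randomized algorithm needs $\Omega(\epsilon^{-e})$ calls, where $e$ is given in Table 1. The inner maps may be identities. In the two-sided problem, the bound holds even for the goal $\Phi(x)-\inf\Phi\le\epsilon$.*

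**Proof Sketch.** Each player must walk along a hidden chain interrupted by locks. The key to each lock is a small optimization problem of the *opponent*. A primal slope $\lambda=\epsilon^{\theta_x}$ allows keys worth $\lambda^2$, and such a key needs a dual gradient of only $\lambda^{2\theta_y}$. This is why the exponents multiply.

While a lock is closed, a bounded perturbation of a quadratic saddle keeps the waiting player's gradient large. Appendix B has the complete proof.

## 7 Conclusion

We determined the accuracy exponents of (1) under one-sided and two-sided Łojasiewicz conditions. Smoothing attains all of them, provided that variance reduction and dual warm starts follow a dyadic schedule. We did not optimize the logarithms or the dependence on $K$ and $\mu$, and our hard instances have very large dimension.

## A Appendix: Dyadic-Smoothed-GDA

### A.1 Useful Lemmas

The function $F$ is $1$-strongly convex and $3$-smooth in $x$. Let $x^*(y,z)$ be its minimizer and $d(y,z)$ its minimum. Let $\hat x(z)$ and $\phi(z)$ be the minimizer and minimum of the strongly convex function $\Phi(x)+\|x-z\|^2$. Put $B(y,z)=\phi(z)-d(y,z)$. Comparing the two minimizers gives

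$$\tfrac12\|\hat x-x^*\|^2\le B\le\Phi(x^*)-f(x^*,y).\tag{3}$$

Since $\nabla_yd=\nabla_yf(x^*,y)$ and $x^*$ is $1$-Lipschitz in $y$, the function $B(\cdot,z)$ is $3$-smooth. By (3) and Assumption 3.1, $\|\nabla_yB\|\ge\mu\min\{1,B\}^\theta$.

**Lemma A.1.** *Suppose Solve starts with $B\le B_0$ and $\|\nabla_xF\|\le g_0$. It visits $\tilde O(\lambda^{2-4\theta}+B_0)$ points along a path of length $\tilde O(B_0^{1-\theta}+B_0+g_0)$. Its output satisfies*
$$\|\nabla_xF\|\le3\delta,\quad\|\nabla_yf\|\le9\delta,\quad B\le\lambda^2/100,\quad\|x-\hat x(z)\|\le\lambda/5.$$

*Proof.* If $v$ is within $\|v\|/2$ of the gradient of a $3$-smooth function, the step $-v/6$ decreases that function by at least $\|v\|^2/24$.

At a $y$-step, $\|x-x^*\|\le3\delta$, so $\|v_y-\nabla_yd\|\le4\delta\le\|v_y\|/2$. Also $\|v_y\|\ge m(B)$, where
$$m(b)=\max\{\delta,\tfrac23\mu\min\{1,b\}^\theta\}$$
is nondecreasing. The number and the total length of the $y$-steps are therefore at most

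$$24\int_0^{B_0}m^{-2}=\tilde O(\delta^{1/\theta-2}+B_0),\qquad 4\int_0^{B_0}m^{-1}=\tilde O(B_0^{1-\theta}+B_0).$$

Here $\delta^{1/\theta-2}\asymp\lambda^{2-4\theta}$.

Each $x$-step multiplies $F-d$ by at most $26/27$. A run of $x$-steps starting at gradient norm $g$ thus has $O(\log(2+g/\delta))$ steps and length $O(g)$. After a $y$-step of length $s\ge\delta$, we have $g\le3\delta+s\le4s$. This proves both counts.

At the output, $\|\nabla_yd\|\le12\delta$, which gives $B\le\lambda^2/100$. The last claim follows from (3) and $\delta\le\lambda/120$. ∎

**Lemma A.2.** *Let $r_t=\|x_t-z_t\|$, and let $T$ be the index returned. Then $\phi(z_t)$ decreases, $\sum_{t<T}r_t^2\le2\Delta$ and $T\le2\Delta/\lambda^2$. For $s<t\le T$ and $\ell=\sum_{s\le i<t}r_i$,*
$$B(y_s,z_t)\le7\ell^2,\qquad\|\nabla_xF(x_s,y_s;z_t)\|\le3\ell.$$

*Proof.* For $t<T$ we have $r_t>\lambda$. Testing $\phi(z_{t+1})$ at $\hat x(z_t)$ gives
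$$\phi(z_{t+1})\le\phi(z_t)-(0.8r_t)^2+(0.2r_t)^2 .$$
Since $\phi(z_0)-\inf\phi\le\Delta$, the first claims follow.

Write $x^*=x^*(y_s,z_s)$. Then $\|z_t-z_s\|\le\ell$ and $\|x^*-z_s\|\le r_s+3\delta\le2\ell$. For every $x$,

$$F(x,y_s;z_t)\ge d(y_s,z_s)+\tfrac12\|x-x^*\|^2-2\ell(\|x-x^*\|+2\ell)\ge d(y_s,z_s)-6\ell^2 .$$

As $\phi(z_t)\le\phi(z_s)$, we get $B(y_s,z_t)\le\lambda^2/100+6\ell^2\le7\ell^2$. The gradient is at most $3\delta+2\ell\le3\ell$. ∎

### A.2 Proof of Theorem 4.1

At the output, $\|\nabla_xf\|\le3\delta+2\lambda\le3\lambda$. It remains to count calls.

Let $\ell_t$ be the sum of $r_i$ over $t-2^j\le i<t$, where $j$ is the scale used at step $t$. For a fixed $j$, these intervals are disjoint and there are at most $T/2^j$ of them. Summing over this scale, Cauchy–Schwarz and Hölder give

$$\sum\ell_t^2\le2^{j+1}\Delta\le\frac{2\Delta}\lambda,\qquad\sum\ell_t^{4-4\theta}\le2\Delta\lambda^{2-4\theta}2^{j(3-4\theta)}\le2\Delta\max\{\lambda^{2-4\theta},\lambda^{-1}\}.\tag{4}$$

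The first Solve has $B_0\le3$ and $g_0\le2$. By the two lemmas and (4), the algorithm visits $\tilde O(\Delta\lambda^{-4\theta})$ points. This proves (E).

The mean of a vector with variance $V$ can be estimated to accuracy $\delta'$, with failure probability $\beta'$, from $O((1+V/\delta'^2)\log(1/\beta'))$ samples. To do so, form batch means and select one that is close to a majority of the others. By a union bound, we may assume that all our estimates are accurate.

Every point is at most $H=O(\log^2(2/\lambda))$ updates away from a refresh. By (2), each residual $h^k-g^{(k)}(h^{k-1})$ and $v-\mathbb E\mathcal G(\mathbf h)$ has norm at most $(H+1)\delta'$. Induction on $k$ gives
$$\|v-\nabla f\|=O(H\delta'),\qquad\|\mathbf h-\bar{\mathbf h}\|=O(s+\delta'),$$
where $s$ is the distance to the parent. Take $\delta'$ to be a small multiple of $\delta/H$.

A refresh costs $\tilde O(\delta^{-2})$, which proves (V).

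Under (M), a point costs $\tilde O(1+\min\{1,s^2\}\delta^{-2})$. Inside one Solve, the edges of a given scale span disjoint subpaths. A Solve with $n$ points and path length $D$ thus costs $\tilde O(n+\min\{D,D^2\}\delta^{-2})$. By the two lemmas,
$$\min\{D,D^2\}=\tilde O(\ell_t^{4-4\theta}+\ell_t^2)$$
for $t\ge1$, and it is $\tilde O(1)$ for $t=0$. There are at most $1+4\Delta/\lambda$ scheduled refreshes. Summing with (4) proves (M). ∎

## B Appendix: Lower Bounds

Let $\chi_{a,b}$ be a fixed smooth nondecreasing step, rescaled to equal $0$ on $(-\infty,a]$ and $1$ on $[b,\infty)$. Put $\bar\chi=1-\chi$. Constants $c,C>0$ do not depend on the dimensions or on the sizes $N,T,\Lambda,\nu$ below. We use three terms.

- A map is *tame* if it is bounded by $C$, and it and its derivative are $C$-Lipschitz.
- A function $Q\ge-C$ is a *wall* if it is $C$-smooth and $Q\le C(1+\|\nabla Q\|^2)$. The gradient of a wall is bounded on its sublevel sets.
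- A unit vector $u$ is *unseen* at $z$ if $|\langle u,z\rangle|\le\tau\|z\|$.

The constants $\gamma,M,\eta,\lambda_0$ are fixed in this order, with $M$ large and $\eta,\lambda_0$ small. A constant multiplying an explicit power of $\eta$ does not depend on $\eta$. After all sizes are fixed, we choose $\tau_0$ small, then $\tau$ small, and finally the dimension $m$ large.

### B.1 Useful Lemmas

**Lemma B.1 (A map with hidden zeros).** *Let $c_R=1/200$. For orthonormal $u_1,\dots,u_N$ there is a map $R=\mathrm{id}+D$ such that $D$ is tame, $D=0$ on $\{\|z\|\ge0.1\}$, and $R$ is constant on $\{\|z\|\le c_R\}$. If $t\le N$ and $u_t,\dots,u_N$ are unseen at $z$, then $\|R(z)\|\ge c_R$, and $R$ is determined near $z$ by $u_1,\dots,u_t$.*

*Proof.* Put $z_0=2$, $z_j=\langle u_j,z\rangle$ and $m_j=\sum_{i\ge j}(|z_i|-\tau_0)_+^2$, where $\tau_0\sqrt N\le0.1$. Let $s$ be smooth and nondecreasing, equal to the identity on $[-2,2]$, with $|s(a)|\le\min\{|a|,3\}$. Define

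$$\Theta(z)=3\sum_{j=0}^{N-1}s(z_j)\,\chi_{1/2,1}(m_j)\,\bar\chi_{2,3}(m_{j+1})\,u_{j+1}.$$

Separating the first $j$ with $m_{j+1}<3$ gives $\|\Theta\|\le3(3+\sqrt3+0.1)<15$. On $\{\|z\|\le17\}$, the map $\Theta$ is tame, because it is the tame vector $(s(z_j))_j$ multiplied coordinatewise by uniformly tame scalars.

Suppose $\|z\|\le17$ and $u_t,\dots,u_N$ are unseen. Then $m_t=0$ nearby, so only $u_1,\dots,u_t$ occur. Let $j_2\le j_1<N$ be the last indices with $m_j\ge2$ and $m_j\ge1$, respectively. For $j_2\le j\le j_1$, both cutoffs equal $1$ and $\sum z_j^2\ge1$. Hence $\sum s(z_j)^2\ge1$ over that range.

Project onto $\mathrm{span}\{u_j:j>j_2\}$. There $\Theta(z)$ has norm at least $3$, while $z$ has norm at most $\sqrt2+0.1$. Thus $\|z-\Theta(z)\|\ge1$.

It follows that $R_0(z)=z-\bar\chi_{16,17}(\|z\|)\Theta(z)$ has norm at least $1$ whenever $u_t,\dots,u_N$ are unseen. Take $R(z)=R_0(200\chi_{1,2}(200\|z\|)z)/200$. ∎

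**Lemma B.2 (A saddle with hidden critical points).** *Let $R$ be as above on $\mathbb R^m$, and put $w_\pm=(w\pm v)/\sqrt2$. There is a tame function $h(s,w,v)$, with $s\in\mathbb R$, that uses $R$ only through $R(w_+)$ and has the following property. The function*
$$\mathcal T=\tfrac12\|w\|^2-\tfrac12\|v\|^2+h$$
*satisfies $\|\nabla\mathcal T\|\ge c$ wherever $\|R(w_+)\|\ge c_R/2$.*

*Proof.* The quadratic part equals $\langle w_+,w_-\rangle$. For a small $\iota>0$, choose smooth $6$-periodic functions $b_0,b_1,b_2$ such that:

- $b_0'=1$ for $\iota\le|s|\le3$, and $b_0'\ge-6/\iota$ everywhere;
- $b_1(s)=s$ for $|s|\le2$;
- $b_2=1$ for $|s|\le1$, and $b_2=0$ for $2\le|s|\le3$.

Fix a constant $A\ge1$ with $|b_2'|\,\|D\|\le\sqrt A$, and define $r_0$ by $Ar_0^2=1+6/\iota$. Let $\bar w$ be a tame radial truncation of $w_-$. It equals $w_-$ when $\|w_-\|\le2r_0$, and its norm lies between $2r_0$ and $\|w_-\|$ otherwise. With $r=\|\bar w\|$, set
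$$h=b_0(s)+Ar^2b_1(s)+b_2(s)\langle D(w_+),\bar w\rangle .$$

There are four cases.

- If $2\le|s|\le3$, then $\nabla_{w_+}\mathcal T=w_-$ and $\partial_s\mathcal T\ge1-C\|w_-\|^2$.
- If $\iota\le|s|\le2$, then $\partial_s\mathcal T\ge1+Ar^2-\sqrt A\,r\ge3/4$.
- If $|s|\le\iota$ and $r\ge r_0$, then $\partial_s\mathcal T\ge1$.
- If $|s|\le\iota$ and $r<r_0$, then $\nabla_{w_-}\mathcal T=R(w_+)+2As\,w_-$. The last term has norm at most $2\iota\sqrt{A(1+6/\iota)}\le c_R/4$. ∎

**The chain.** Let $T$ be a multiple of $8$, let $\Lambda\in\{2,T\}$, and set $\lambda^{-2}=T(\Lambda-1)$. Take orthonormal $u_1,\dots,u_T\in\mathbb R^m$ and write $x_i=\langle u_i,x\rangle$. Define $\psi$ by $\psi(0)=0$ and $\psi'(t+\tau_0)=\min\{2t_+,t_++1,\Lambda\}$. With $\varrho$ a large multiple of $\sqrt\Lambda$, put

$$P(x)=\tfrac12\|x\|^2-\bar\chi_{\varrho,2\varrho}(\|x\|)\,\lambda^2\sum_i\psi(x_i/\lambda).$$

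For $S\subseteq[T]$, let $x_S=\lambda\Lambda\sum_{i\in S}u_i$ and $d_S=\|x-x_S\|/\lambda$. The set $\{d_S\le1/4\}$ is a *core*, and it is *final* if $S=[T]$. For other $S$, let $i(S)=\min([T]\setminus S)$. Define

$$\mathrm{in}_i=\sum_{i(S)=i}\bar\chi_{1/4,1/2}(d_S),\qquad\mathrm{out}_i=\sum_{i(S)=i}\bar\chi_{1/4,1/3}(d_S/\Lambda),\qquad n=-\lambda\sum_i\mathrm{in}_i\,x_i .$$

Bumps around different vertices have disjoint supports, and $\mathrm{out}_i=1$ wherever $\mathrm{in}_i>0$. The cores with $i(S)=i$ form *lock $i$*. Adding a small multiple of $n$ opens the locks.

**Lemma B.3.**

1. *$P\ge-1$ is a wall. The function $n$ is $C$-smooth, with $|n|\le\lambda^2$ and $\|\nabla n\|\le C\lambda$.*
2. *Outside the cores, $\|\nabla P\|\ge\lambda/5$.*
3. *In lock $i$, $P\le1/8$, $\nabla n=-\lambda u_i$ and $\langle\nabla P,u_i\rangle\le2\tau_0\lambda$. In the final core, $P=P(x_{[T]})+\frac12\|x-x_{[T]}\|^2\le-7/8$.*
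4. *Suppose all $u_i$ with $i>j$ are unseen at $x$. Then $P\ge-j/T$, and $\mathrm{out}_i=0$ for $i>j+1$. Near $x$, the function $P$ and the bumps are determined by $u_1,\dots,u_j$, and $n$ by $u_1,\dots,u_{j+1}$.*

*Proof.* The sum $\lambda^2\sum\psi(x_i/\lambda)$ is nonnegative, vanishes at $0$, and is $2\sqrt\Lambda$-Lipschitz and $2$-smooth. So $P$ is $C$-smooth, and $\|\nabla P\|\ge\|x\|/2$ when $\|x\|\ge\varrho$.

For $\|x\|\le\varrho$, we have $P=\frac12\|x_\perp\|^2+\lambda^2\sum\phi(x_i/\lambda)$, where $\phi(t)=t^2/2-\psi(t)$. The derivative $\phi'$ equals $t$ for $t\le\tau_0$, and $t-\Lambda$ for $t\ge\Lambda-1+\tau_0$. On $[0,\Lambda]$ it is within $2\tau_0$ of $-\min\{1,t,\Lambda-t\}$. Moreover,
$$1-\Lambda\le\phi\le\tfrac12\phi'^2+\Lambda\tau_0,\qquad\phi(\Lambda)=1-\Lambda+\Lambda\tau_0 .$$
Summing over coordinates gives the claims on $P$ in items 1–3. The claims on $n$ hold because $|x_i|\le\lambda/2$ on the support of $\mathrm{in}_i$.

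Item 4 is immediate when $\|x\|>2\varrho$. Otherwise the unseen coordinates satisfy $|x_i|<\tau_0\lambda$. Their $\psi$-terms vanish, and only vertices with $S\subseteq[j]$ contribute to the bumps. ∎

**The keys.** Let $r=\eta\lambda$ and $\nu\in(0,\lambda_0]$. A key is a family of functions $E_i(k,\omega)$, where $i\le T$ and $\omega\in[0,1]$. It has a distinguished summand $Z_i$, which the noise will mask, and an ordered *group* of hidden vectors for each lock. Key vectors are chosen independently of the chain. We use four keys.

*(a) Chain key.* Let $T'=8\lfloor\nu^{-2}/8\rfloor$. For each $i$, take a fresh chain $(P_i,n_i)$ with $T'$ links and $\Lambda=2$. Put $U_i=P_i+c_0n_i-P_i(x_{[T']})$, with $c_0$ small. For $k=(k_1,\dots,k_T)$, set

$$E_i=(r\omega)^2U_i\Big(\frac{k_i}{r\omega}\Big)+\frac12\sum_{j\ne i}\|k_j\|^2,\qquad E_i(k,0)=\tfrac12\|k\|^2 .$$

Here $Z_i$ is the contribution of $c_0n_i$. Group $i$ consists of the first $T'/8$ vectors of $P_i$.

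The other three keys have the form
$$E_i=\tfrac12\|\nu k-r\,t_i(k,\omega)\|^2+(\|k\|-6r/\nu)_+^2 .$$

*(b) Constant key.* Take $t_i=u$ and $Z_i=-r\nu\langle u,k\rangle$. The single unit vector $u$ is the group of every lock.

*(c) Relay key.* Take orthonormal $u_0,\dots,u_T$, with $u_0$ public. Write $\tilde k=\nu k/r$ and $\tilde k_j=\langle u_j,\tilde k\rangle$. Let
$$S(\tilde k)=c_1\sum_{j\ge1}\chi_{1/4,1/2}(\tilde k_{j-1})u_j,\qquad\zeta=\bar\chi_{C_1,2C_1}(\|\tilde k\|),$$
with $C_1$ large and then $c_1$ small. Take $t_i=\zeta\cdot(\omega u_{i-1}+S(\tilde k))$ and $Z_i=-r^2\zeta\langle\tilde k,S(\tilde k)\rangle$. Group $i$ is $\{u_i\}$.

*(d) Slow key*, used only when $r\le c\nu$. Take $t_i=\omega\bar\chi_{1,2}(\|k\|)u_i$ and $Z_i=-r\nu\langle t_i,k\rangle$. Group $i$ is $\{u_i\}$.

The main chain has $\Lambda=T$ with key (d), and $\Lambda=2$ otherwise. Put $b=\lambda\Lambda\le2$.

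**Lemma B.4.** *There is a constant $c_*>0$ such that every key has the following properties.*

1. *$E_0:=E_i(\cdot,0)$ is a wall independent of $i$. Also $\min_kE_i=0$ and $E_i(0,\omega)\le Cr^2$.*
2. *$E_i\le C\min\{\|\nabla_kE_i\|^2/\nu^2,\ r^2+\|\nabla_kE_i\|^2\}$.*
3. *$E_i-E_0$ is tame in $(k,b\omega)$, and $|\partial_\omega E_i|\le C\eta\lambda b$.*
4. *Suppose all key vectors of locks before $i$, and a proper initial part of group $i$, are revealed. Suppose the remaining key vectors are unseen. Then:*
   - *$E_i(k,1)>4c_*r^2$;*
   - *for $j\le i$, $E_j-Z_j$ and its gradient are determined by the revealed vectors, while $Z_j$ needs at most the next vector of group $i$;*
   - *for $j<i$, $E_j(\cdot,1)$ is locally determined by the revealed vectors or exceeds $4c_*r^2$.*

*Proof.* Consider key (a). By Lemma B.3, $U_i$ is a wall, $\|\nabla U_i\|\ge c/\sqrt{T'}$ outside the final core, and $U_i=\frac12\|\cdot-x_{[T']}\|^2$ inside it. Hence $0\le U_i\le CT'\|\nabla U_i\|^2$, which gives items 1 and 2.

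The function $U_i-\frac12\|\cdot\|^2$ is tame, and it is constant outside a ball of radius $C$. Its perspective is therefore $C$-smooth in $(k_i,r\omega)$, with $\omega$-derivative $O(r^2)$. This gives item 3. Item 4 follows from Lemma B.3(4), which yields $U_i\ge1/2$.

For keys (b)–(d), $\|t_i\|\le2$ and $rt_i$ is $\nu/2$-Lipschitz in $k$. So the residual $e=\nu k-rt_i$ has a zero, of norm at most $2r/\nu$. The gradient of $\frac12\|e\|^2$ has norm at least $\nu\|e\|/2$. Its inner product with $k$ is nonnegative when $\|k\|\ge6r/\nu$. With $\ell=(\|k\|-6r/\nu)_+$, we obtain
$$\|\nabla_kE_i\|^2\ge\nu^2\|e\|^2/4+4\ell^2,\qquad\|e\|\le8r+\ell .$$
These give items 1 and 2. Item 3 and the second assertion of item 4 follow by expanding the square.

For (b) and (d), an unseen target vector forces $\|e\|\ge r/2$ at $\omega=1$. Earlier locks involve only revealed vectors.

For (c), we may assume $\|\tilde k\|\le C_1$, since otherwise $\|e\|\ge r$. If $\tilde k_{i-1}<1/2$, the $u_{i-1}$-component of $e/r$ is below $-1/2$. Otherwise its $u_i$-component is below $-c_1/2$. Finally, for $j<i$, the function $E_j$ involves $u_i$ only where $\tilde k_{i-1}\ge1/4$. There the $u_{i-1}$-component of its residual is at least $(1/4-c_1)r$. ∎

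### B.2 The Hard Instance

Let $J_1,\dots,J_m$ be anticommuting skew-symmetric orthogonal matrices on $\mathbb R^{2^m}$, namely the generators of the real Clifford algebra. For $J(z)=\sum z_jJ_j$, they satisfy

$$J(z)p\perp p,\qquad\langle J(z)p,J(z')p\rangle=\langle z,z'\rangle\|p\|^2.\tag{5}$$

A *side* consists of a chain with $\lambda\le\lambda_0$, a key, and two maps from Lemma B.1. The first is $R=\mathrm{id}+D$ on $\mathbb R^{2^m}$. The second is $\tilde R$ on $\mathbb R^m$, with its function $h$ from Lemma B.2. The owner of the side controls $(x,\bar p,s,w)$, and the opponent controls the key variable $k$.

Let $\gamma=20/c_R$ and $\rho=\eta^2\lambda$. Let $\mathrm{hub}(0)=0$ and $\mathrm{hub}'(t)=\min\{t_+,1\}$. The owner's variables determine

$$p=\frac{\bar p}{\sqrt{1+\|\bar p\|^2}},\qquad W(p)=\tfrac12\|\bar p\|^2,\qquad a_0=6+8P(x),\qquad\alpha=p+\chi_{2,3}(a_0)D(p).$$

On the open unit ball, $W$ is $1$-strongly convex and $\nabla W=p/(1-\|p\|^2)^2$. With $a_1=50M(a_0-25\|p\|^2)$, put

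$$\omega_i=\mathrm{out}_i\,\chi_{2,3}(a_1),\qquad\Omega_i=\mathrm{in}_i\,\chi_{3,4}(a_1),\qquad e_i=\frac{E_i(k,1)}{c_*r^2}.$$

At most one $\omega_i$ is nonzero. Let $E=E_i(k,\omega_i)$ for that index, and $E=E_0(k)$ if there is none.

Given a bounded vector $\beta$ from the opponent, put $q=\gamma\langle\alpha,\beta\rangle$ and

$$\begin{aligned}
o&=1-\chi_{4,5}(a_0)\,\chi_{c_R/2,c_R}(\|\beta\|),\qquad a=a_0+\eta^5o\,n(x)-25\|p\|^2,\\
\Pi&=M\,\mathrm{hub}(a),\qquad\pi=M\,\mathrm{hub}'(a),\\
v&=\bar\chi_{0.1,0.15}(\|p\|)\sqrt{50M-1}\,(p_j)_{j\le m}+\chi_{0.1,0.15}(\|p\|)\frac{\chi_{1/2,1}(q)}{\sqrt q}\big(\gamma\langle J_j\alpha,\beta\rangle\big)_{j\le m},\\
\varsigma&=\chi_{c_R/2,c_R}\big(\|\tilde R((w+v)/(\sqrt2\rho))\|\big),\\
\mathcal R&=\sum_i\Omega_i\Big[\chi_{2,3}(e_i)\,\rho^2h\big((s,w,v)/\rho\big)-\eta^5\chi_{3,4}(e_i)\,\varsigma\,n\Big],\\
\mathcal S(\beta)&=W+\Pi+\tfrac12\|w\|^2+\eta^5n\sum_i\Omega_i-E+\mathcal R .
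\end{aligned}$$

The second summand of $v$ is zero when $q\le1/2$. The term $\Pi$ is a hill around $p=0$, which the owner can lower only by advancing along the chain. The term $\mathcal R$ keeps a lock closed and supplies the gradient of Lemma B.2 until the key is solved.

With the minimizer owning side 1 and the maximizer owning side 2, define

$$f=\mathcal S_1(\alpha_2)+\gamma\langle\alpha_1,\alpha_2\rangle-\mathcal S_2(-\alpha_1).$$

Each player thus minimizes $\mathcal S(\beta)+q-\mathcal S'(\pm\alpha)$, where primes refer to the opponent's side and $q'=-q$. We record three facts.

- **(F1)** If some $\omega_i>0$, then $\pi\ge1/50$. If $\pi\ge9/50$, then $a_1>4$. Both follow from $|n|\le\lambda_0^2$.
- **(F2)** If $a_0\ge2$ and $\|p\|\le0.1$, then $\pi=M$ and $\Pi\ge M$. Elsewhere $\alpha=p$.
- **(F3)** $|\mathcal R|\le E/2$, $\|\nabla_k\mathcal R\|\le\frac12\|\nabla_kE\|$ and $\|\nabla_\beta\mathcal R\|\le C\sqrt E$.

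For (F3), note that $\mathcal R$ is supported where $\omega_i=1$ and $E=c_*r^2e_i\ge2c_*\eta^2\lambda^2$. Moreover, $|\mathcal R|+|\partial_{e_i}\mathcal R|\le C\eta^4\lambda^2$ and $\|\nabla_\beta\mathcal R\|\le C\eta^2\lambda$.

**Proposition B.5.** *The function $f$ is $C$-smooth, and $\|\nabla f(0)\|\le C$. Fix either player. Let $g$ be the norm of that player's gradient, and $\Gamma$ that player's gap to a best response. Then $\Gamma\le C(1+g^2)$, and*

$$g\le c\lambda\quad\Longrightarrow\quad\Gamma\le C\Big(\frac{g^2}{\lambda^2}+\min\Big\{\frac{g^2}{\nu'^2},\lambda'^2\Big\}\Big).\tag{6}$$

*Wherever $a_0\ge5$ on side 1, we have $\Phi-\inf\Phi\ge1/20$.*

*Proof.* By symmetry, consider the minimizer.

**Step 0: regularity.** The maps $\alpha$ and $v$ are tame. So is $\Pi-8MP$, because $\mathrm{hub}(a)-a$ is constant for $a\ge1$ and $\nabla P$ is bounded where $a\le1$.

The terms $\mathcal R$ and $n\sum\Omega_i$ have size $O(\lambda^2)$ and vary on the scale $\lambda$, so they are tame. The first two derivatives of $\omega_i$ are $O(b^{-1})$ and $O(b^{-2})$. By Lemma B.4(3), $E-E_0$ is tame as well.

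Thus $f$ is the wall $\frac12\|\bar p\|^2+8MP+\frac12\|w\|^2+E_0'(k')$, minus a wall in the opponent's variables, plus a tame function. This proves smoothness, $\|\nabla f(0)\|\le C$ and $\Gamma\le C(1+g^2)$.

Now assume $g\le c\lambda$. Then $\|\bar p\|\le C$, so we may use $p$ as a coordinate, with $\|\nabla_pf\|\le Cg$. Steps 1 and 2 prove

$$\pi\le Cg/\lambda.\tag{7}$$

**Step 1: no closed lock.** Let $o^*=\sum_i\Omega_i(1-\chi_{3,4}(e_i)\varsigma)\in[0,1]$. The variable $x$ enters $f$ through $a_0$, $n$ and the bumps.

The derivative with respect to $a_0$ is $\pi(1+O(\lambda_0))$ plus two corrections. One is $O(\gamma)$ and occurs only where $\pi=M$, by (F2). The other is $O(\lambda_0)$ and occurs only where $\pi\ge1/50$, by (F1). Hence

$$\nabla_xf=\pi A\nabla P+\eta^5(\pi o+o^*)\nabla n+\mathrm{err},\qquad A\in[4,12],\quad o^*\le50\pi .$$

The term $\mathrm{err}$ comes from differentiating the bumps. It vanishes in the cores, and $\|\mathrm{err}\|\le C\eta\lambda\pi$ by Lemma B.4(3) and (F1).

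Outside the cores, Lemma B.3(2) gives $g\ge\lambda\pi/2$. In the final core, $\pi=0$. In lock $i$ with $o=1$ or $o^*=1$, Lemma B.3(3) gives $\langle\nabla_xf,u_i\rangle\le-c\lambda\pi$. So (7) holds in all these cases.

**Step 2: a closed lock.** Suppose $x$ is in lock $i$, with $o<1$ and $o^*<1$. We show that $\pi=0$.

Here $4<a_0\le7$, $\alpha=R(p)$ and $\gamma\|\beta\|\ge10$. Since $\nabla_pf=O(\lambda_0)$,

$$\varkappa p+\gamma\nabla R(p)^\top\beta=O(\lambda_0),\qquad\varkappa=(1-\|p\|^2)^{-2}-50\pi .$$

If $\|p\|\le1/5$, then $\pi=M$. For large $M$ this forces $\|p\|<c_R$, where $R$ is constant, and then $\|p\|=O(\lambda_0)$. Call this case (i).

If $\|p\|>1/5$, then $\varkappa p=-\gamma\beta+O(\lambda_0)$, so $|\varkappa|\ge9$. For $\varkappa>0$ we get $\|p\|^2\ge2/3$ and hence $\pi=0$, as desired. For $\varkappa<0$ we get $\pi\ge9/50$ and $q>1$, and the component of $\beta$ orthogonal to $p$ is $O(\lambda_0)$. Call this case (ii).

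It remains to exclude (i) and (ii). In both, $\omega_i=\Omega_i=1$ for all nearby $p$, by (F1). So $o^*<1$ implies $e_i>3$ and $\varsigma>0$. Also, $\mathcal S'$ is locally independent of $p$. Indeed, $\alpha$ is constant in (i), while $\|\alpha\|>c_R$ and $q'<0$ in (ii).

With $H=W+\Pi+q$, as a function of $(s,w,p)$ we therefore have

$$f=H(p)+\tfrac12\|w\|^2+\rho^2h\big((s,w,v)/\rho\big)-\eta^5\chi_{3,4}(e_i)\,\varsigma\,n+\text{const}.$$

The term containing $\varsigma$ has gradient at most $C\eta\rho$.

Define a bounded linear map $\mathsf L$ on $\mathbb R^m$ by $\mathsf Lz=(z,0)/\sqrt{50M-1}$ in case (i), and by $\mathsf Lz=-J(z)p/\sqrt q$ in case (ii). Then

$$\mathsf L^\top\nabla H=-(1+O(\lambda_0))v,\qquad(\partial_pv)\,\mathsf L=I+O(\lambda_0).\tag{8}$$

In case (i), this is immediate. In case (ii), $\mathsf Lz\perp p$, so only $q$ contributes to the first identity, and $\partial_pq[\mathsf Lz]=-\langle z,v\rangle$. For the second identity, $\|v\|=O(\lambda_0)$, and (5) gives, for unit $z,z'$,

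$$\langle z',\partial_pv[\mathsf Lz]\rangle=\frac\gamma q\langle J(z)p,J(z')\beta\rangle+O(\|v\|^2)=\langle z,z'\rangle+O(\lambda_0).$$

By (8), with $\nabla\mathcal T$ evaluated at $(s,w,v)/\rho$,

$$(\partial_sf,\nabla_wf,\mathsf L^\top\nabla_pf)=\rho\big[\nabla\mathcal T+O(\lambda_0)(1+\|\nabla\mathcal T\|)+O(\eta)\big].$$

Since $\varsigma>0$, Lemma B.2 yields $g\ge c\eta^2\lambda$. This is impossible once the constant in (6) is small enough. Hence (7) holds.

**Step 3: the gap.** Let $U(\alpha)=\gamma\langle\alpha,\beta\rangle-\Pi'(\alpha)$ and $V=W+U$. The gradient of $\Pi'$ is $O(\lambda_0^2)$-Lipschitz. So $V$ is $\frac12$-strongly convex and attains its minimum in the unit ball. Up to a constant,

$$f=V(p)+\tfrac12\|w\|^2+(E'-\mathcal R')+\Xi,$$
$$\Xi=\Pi+U(\alpha)-U(p)+\eta^5n\sum_i\Omega_i-(E-E_0)+\mathcal R .$$

If $\pi<1/50$, then (F1) and (F2) give $\Xi=\Pi=\pi^2/(2M)$. Otherwise $\Pi\ge1/(5000M)$, which dominates the last three terms. The difference $U(\alpha)-U(p)$ is $O(\gamma)$ and is nonzero only where $\Pi\ge M$. Hence $\Xi\ge0$ everywhere.

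By (F3), $E'-\mathcal R'\ge0$. All four summands of $f$ attain their minima together, at $x=x_{[T]}$, $p=\arg\min V$, $w=0$ and a zero of $E'$.

By (7) we may assume $\pi<1/50$. Then $w=\nabla_wf$, and (F3) gives
$$\|\nabla_{k'}E'\|\le2g,\qquad\|\nabla V\|\le C(g+\pi+\sqrt{E'}).$$
Therefore $\Gamma\le C(g^2/\lambda^2+E')$, and Lemma B.4(2) gives (6).

**Step 4: the remaining suboptimality.** Consider the strategy with $x=x_{[T]}$ and all other variables zero. When the minimizer plays it, $f\le O(\lambda_0^2)$ against every reply. When the maximizer plays it, $f\ge W+\Pi-O(\lambda_0^2)$, with $W$ and $\Pi$ from side 1.

If $a_0\ge5$, then either $\|p\|^2\ge0.12$ and $W\ge0.06$, or $\Pi\ge M$. So $\Phi-\inf\Phi\ge1/20$. ∎

### B.3 Information Hiding

For side $j$, let $Z^{(j)}$ be the contribution to $f$ of the summand $Z_i$ of $E$. Occurrences inside $e_i$ are not included. The sample functions are

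$$f_\xi=f+\sum_{j=1,2}(\xi_j/\mathsf p_j-1)Z^{(j)},$$

where the $\xi_j$ are independent Bernoulli variables with means $\mathsf p_j$. Let $\mathcal L_j$ be the number of distinct vectors in the first $T/8$ groups of side $j$.

**Lemma B.6.** *Let $N\le\frac1{10}\min_j\mathcal L_j/\mathsf p_j$. Build all four maps of Lemma B.1 with $N+1$ vectors, and draw all orthonormal systems independently and uniformly. For large $m$, any algorithm making $N$ calls outputs a point with $a_0\ge5$ on side 1, with probability at least $0.7$.*

*Proof.* Reveal vectors on the following schedule, which depends only on the Bernoulli variables.

- Call $t$ reveals the $t$-th vector of each of the four maps.
- A call with $\xi_j=1$ reveals the next group vector of side $j$.
- Once group $i$ is complete, the $i$-th chain vector and the remaining key vectors of lock $i$ are revealed.

By Markov's inequality, with probability at least $0.8$ each side has fewer than $\mathcal L_j$ successes. Condition on such a sequence.

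Consider a query at which every vector not yet revealed is unseen at its argument. Lemma B.3(4) gives $a_0\ge5$ on both sides. Lemma B.1 then gives $\|\beta\|\ge c_R$, so $o=0$, and it gives $\varsigma=1$.

Let $i$ be the first incomplete group of a side. Later locks have $\omega=\Omega=0$. Lemma B.4(4) gives $e_i>4$, so the two terms containing $n$ cancel where $\Omega_i>0$. Every cutoff used here is on a plateau and has zero derivative.

By Lemmas B.1, B.3(4) and B.4(4), the value and gradient of $f_\xi$ are therefore explicit functions of the query and the vectors revealed up to this call.

Simulate the algorithm using these explicit functions at every query, and treat its output as one more query. In the simulation, each argument depends only on the algorithm's seed, previously revealed vectors of its own system, and other systems. Conditionally on these, an unrevealed vector is uniform on the unit sphere of a subspace of dimension at least $m/2$. By Markov's inequality, it fails to be unseen with probability at most $2/(m\tau^2)$.

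The number of query–vector pairs does not depend on $m$. For large $m$, no failure occurs with probability at least $0.9$. On that event the real and simulated runs agree by induction, and $a_0\ge5$ at the output. ∎

### B.4 Proof of Theorem 6.1

**Scaling.** Let $C_0$ be the smoothness constant of $f$. For small $\Delta$, replace $f$ by $\Delta f(\cdot/\sqrt{C_0\Delta})$, and scale $f_\xi$ in the same way. The result is $1$-smooth. By Proposition B.5, it satisfies the initial conditions of Definition 3.4.

**The Łojasiewicz condition.** Suppose that a player with exponent $\theta$ has

$$\lambda\ge\tfrac12\lambda_0\Delta^{\theta-1/2},\qquad\nu'=\lambda\lambda'^{\,2\theta-1}.\tag{9}$$

Before scaling, if $\Gamma$ exceeds a large constant, then $g\ge c\sqrt\Gamma$. This inequality is preserved by scaling, up to a constant.

Otherwise, (6) gives either $g\ge c\lambda\sqrt\Gamma$, or both $\Gamma\le C\lambda'^2$ and $g\ge c\nu'\sqrt\Gamma$. In either case $g\ge c\lambda\Gamma^\theta$. After scaling this becomes $g\ge c\lambda\Delta^{1/2-\theta}\Gamma^\theta$. So the player's assumption holds for every $\mu\le\mu_0:=c\lambda_0$.

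**The noise.** For a side, put $\delta=\sqrt\Delta\,\lambda\nu$. After scaling, $\|\nabla Z\|\le C\delta$ for every key. For key (a) this uses $\|\nabla_kZ_i\|\le Cr\nu$, $|\partial_\omega Z_i|\le Cr^2\nu$ and $\|\nabla\omega_i\|\le C/\lambda$.

The Lipschitz constant of $\nabla Z$ is $0$ for key (b) and $O(\nu^2)$ for key (c), since these $Z$ depend only on $k$. For key (d) it is $O(\lambda\nu)$, since $b\ge1$ makes $\omega_i$ tame.

The factor $\xi_j/\mathsf p_j-1$ has mean zero and variance at most $1/\mathsf p_j$. The following orders, with $\mathsf p$ capped at $1$, therefore satisfy Definition 3.3.

| Key | Oracle | $\mathcal L$ | $\mathsf p$ |
|---|---|---|---|
| (a) | E | $(\lambda\nu)^{-2}$ | $1$ |
| (a) | V | $(\lambda\nu)^{-2}$ | $\delta^2$ |
| (b) | M | $1$ | $\delta^2$ |
| (c) | M | $\lambda^{-2}$ | $\delta^2+\nu^4$ |
| (d) | M | $\lambda^{-1}$ | $(\lambda\nu)^2$ |

**The two-sided problem.** Take $\Delta=40\epsilon$. Choose $\lambda_1$ and $\lambda_2$ within a factor $2$ below $\lambda_0\Delta^{\theta_x-1/2}$ and $\lambda_0\Delta^{\theta_y-1/2}$. Choose both $\nu$'s by (9).

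On both sides, $\lambda\nu\asymp\epsilon^{2\vartheta-1/2}$ and $\delta\asymp\epsilon^{2\vartheta}$. The first three rows give
$$\mathcal L/\mathsf p\gtrsim\epsilon^{1-4\vartheta},\qquad\epsilon^{1-8\vartheta},\qquad\epsilon^{-4\vartheta}.$$

For key (c) on side 1, $\nu_1^4\asymp\epsilon^{8\vartheta-4\theta_x}\gtrsim\delta^2$ and $\mathcal L_1\asymp\epsilon^{1-2\theta_x}$. Hence $\mathcal L_1/\mathsf p_1\gtrsim\epsilon^{1+2\theta_x-8\vartheta}$. Side 2 is symmetric, so the minimum over the sides is at least of order $\epsilon^{1+2\bar\theta-8\vartheta}$.

With a small constant times this many calls, Lemma B.6 and Proposition B.5 leave $\Phi-\inf\Phi\ge2\epsilon$ with probability at least $0.7$.

**The one-sided problem.** Take $\Delta$ a small constant, $\lambda_2\in[\lambda_0/2,\lambda_0]$, $\lambda_1$ a large constant multiple of $\epsilon$, and $\nu_1=\lambda_2\lambda_1^{2\theta-1}$. Then (9) holds for the maximizer. No condition is required of the minimizer. We therefore give side 2 key (a), with $\mathsf p_2=1$ and $\nu_2$ so small that $\mathcal L_2\ge\mathcal L_1/\mathsf p_1$.

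If both scaled gradients are at most $\epsilon$, then (6) makes the two unscaled gaps sum to less than $1/20$. Their sum is at least $\Phi-\inf\Phi$. By Proposition B.5, this cannot happen where $a_0\ge5$.

Finally, $\nu_1\asymp\epsilon^{2\theta-1}$ and $\delta\asymp\epsilon^{2\theta}$ on side 1. Key (a) gives $\epsilon^{-4\theta}$ under (E) and $\epsilon^{-8\theta}$ under (V). Under (M), key (c) gives $\epsilon^{2-8\theta}$. For $\theta\le3/4$ we have $r/\nu_1\to0$, so key (d) is admissible and gives $\epsilon^{-1-4\theta}$.

In every case the algorithm fails with probability at least $0.7$ over the random instance. It therefore fails with at least that probability on some fixed instance. ∎
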